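# COMPONENTWISE OPTIMALITY OF CROSS-VALIDATION FOR SPLINE FITTING IN ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

The smoothing parameters of an additive model are usually chosen by a single prediction criterion, and the fitted components are then interpreted one by one. We show when this is justified. We treat cubic regression splines and penalized splines with about $n^{1/2}$ available knots, a fixed number of bounded components, sub-Gaussian errors and no concurvity. If the bivariate design densities are Lipschitz, every coordinatewise minimizer of the cross-validation criterion estimates each component asymptotically as well as an oracle that knows all other components and uses the best bandwidth. Up to logarithmic factors, the remainder is $n^{-1}$ for regression splines and $n^{-8/9}$ for penalized splines. The components need not be smooth, and the regression function need not be additive. The same holds for penalized least squares and generalized cross-validation under constant conditional variance. For rougher designs we find the sharp worst-case exponent of the remainder, provided the total oracle error is $O(n^{-1/2})$. The two remainders above then persist if and only if the design has, respectively, $1/2$ and $4/9$ of a derivative in mean square.

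**1. Introduction.** A main attraction of additive models is that their components can be displayed and interpreted separately. Yet the smoothing parameters are nearly always selected by a criterion that sees only the sum of the components; see Gu and Wahba [8] and Wood [22]. In this paper we ask whether such a criterion finds the right amount of smoothing for each of them.

For i.i.d. observations $(X^i,Y^i)$, $i=1,\dots,n$, with $X^i\in[0,1]^d$, write

$$Y^i=m_0+\sum_{j=1}^d m_j(X^i_j)+\varepsilon^i,\qquad E[\varepsilon^i|X^i_j]=0\quad(j=1,\dots,d).\tag{1.1}$$

We condition on one covariate at a time. Thus (1.1) only says that $m_0+\sum_jm_j$ is the best additive approximation of the regression function.

Mammen and Park [15] distinguished two aims of bandwidth selection: a small average squared error $ASE$ of the sum, and a small error $ASE_j$ of the $j$th component. For the smooth backfitting estimate of [14], they proved that a penalized least squares bandwidth is asymptotically optimal for $ASE$. For $ASE_j$ they proposed a separate plug-in rule. All their components are twice differentiable, so that all errors have the same order.

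The two aims move far apart when the components differ in smoothness. Suppose that $m_1$ is twice differentiable and that $m_2$ has a jump. Then $m_1$ should be estimated with squared error $n^{-4/5}$, whereas $ASE$ has order $n^{-1/2}$. Optimality theorems for the total error, such as those in [1], [13] and [15], allow $ASE_1$ to be almost as large as $n^{-1/2}$. Even a remainder of the size obtained by Kneip [12] for a single parameter would be $n^{-3/4}$ here. This exceeds the whole error of interest.

Our main result is an oracle inequality for each component separately. Let $O_j$ be the smallest error that the univariate smoother can reach when the other components are known. Under the assumptions of Section 4.1, the cross-validated bandwidth vector satisfies

$$ASE_j(\widehat h)^{1/2}\le\{1+o(1)\}O_j^{1/2}+(\log n)^C\rho_n^{1/2},\qquad j=1,\dots,d,$$

with probability tending to one. For Lipschitz design densities, $\rho_n$ has order $n^{-1}$ for regression splines and $n^{-8/9}$ for penalized splines, however rough the bounded components are. In the example, $m_1$ keeps the rate $n^{-4/5}$. The bound holds for every $\widehat h$ that cannot be improved by changing one coordinate. So a coordinatewise search of the kind proposed in [15] cannot end at a statistically poor point. We also give $\rho_n$ for rougher designs, and show that its exponent is sharp when the total oracle error is $O(n^{-1/2})$.

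Oracle properties of single components are known for estimates built for that purpose. Horowitz, Klemelä and Mammen [10], Wahl [21] and Gregory, Mammen and Wahl [7] undersmooth first and then smooth again. Gendre [6] applies model selection to one component after projecting out the others. Closest to our work, van de Geer and Muro [20] obtain different rates for the two components of one penalized fit, with tuning parameters set according to known smoothness. The idea that smooth conditional densities damp the bias passed between components appears in [20] and [21]. Rice [16] found that this bias can spoil the parametric part of a partial spline fit. To our knowledge, no componentwise oracle inequality has been available for bandwidths selected jointly by a prediction criterion.

Our proof obtains from the selection rule what these papers obtain from smoothness. At a minimizer of the criterion, the residuals contain little more low-frequency energy than white noise, because otherwise a smaller bandwidth would have been chosen. For one sequence of nested projections this is the random walk description of order selection in Shibata [18]. We extend it to several interacting smoothers.

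We use the fact that spline smoothers are ordered in the sense of [12]. Kernel smoothers are not, and our theorems do not cover the kernel estimates of [15]. Section 2 contains the oracle inequality and Section 3 the lower bound. Section 4 gives the assumptions and the proofs.

**2. Componentwise optimality of the bandwidth selectors.** Let $W_a$ be the space of cubic splines on $[0,1]$ with knots at the multiples of $2^{-a}$. Put $V=W_A$, where $2^A\le n^{1/2}<2^{A+1}$, and write $\dim V=q+1$. We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\|\cdot\|_n$ for the empirical $L_2$ norm. For $h\in[0,1]^d$ we consider two fits.

The *penalized spline* fit minimizes, over constants $f_0$ and $f_j\in V$,

$$n^{-1}\sum_{i=1}^n\Big\{Y^i-f_0-\sum_{j=1}^df_j(X_j^i)\Big\}^2+\sum_{j=1}^dh_j^4\|f_j''\|^2 .$$

The *regression spline* fit has no penalty. It restricts $f_j$ to the span of the constant and the first $\min(q,\lfloor1/h_j\rfloor)$ of the functions

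$$u,\ u^2,\ u^3,\ (u-\tfrac12)_+^3,\ (u-\tfrac14)_+^3,\ (u-\tfrac34)_+^3,\ \dots,$$

where the dyadic knots are listed level by level.

All components, true or fitted, are centered to have empirical mean zero. Denote the fitted components by $\widehat m_j$, the hat matrix by $H$ and the residuals by $\widehat\varepsilon^i$. Let $RSS=n^{-1}\sum_i(\widehat\varepsilon^i)^2$, and let $df_j(h_j)$ be the trace of the centered univariate smoother. The criteria are

$$CV(h)=\frac1n\sum_{i=1}^n\Big(\frac{\widehat\varepsilon^i}{1-H_{ii}}\Big)^2,\qquad GCV(h)=\frac{RSS}{(1-n^{-1}\operatorname{tr}H)^2},$$

$$PLS(h)=RSS\Big\{1+\frac2n\sum_{j=1}^ddf_j(h_j)\Big\}.$$

The first is leave-one-out cross-validation, and the last is the spline version of the criterion in [15]. We call $\widehat h$ a *coordinatewise minimizer* if no change of a single coordinate within $[0,1]$ lowers the criterion. Every global minimizer has this property.

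The oracle estimate $\widetilde m_j(\cdot\,;h_j)$ applies the same univariate smoother to the responses $m_j(X_j^i)+\varepsilon^i$. Define

$$ASE_j(h)=\|\widehat m_j-m_j\|_n^2,\qquad ASE(h)=\Big\|\sum_j(\widehat m_j-m_j)\Big\|_n^2,$$

$$O_j(h_j)=\|\widetilde m_j(\cdot\,;h_j)-m_j\|_n^2,\qquad O_j=\min_{0\le h_j\le1}O_j(h_j).$$

The smoothness of the design is measured by an exponent $\beta\in(0,1]$. With $p_{j|l}$ denoting the conditional density of $X_j$ given $X_l$, we require for $j\ne l$ and $0<s<1$ that

$$\int_0^1\!\!\int_0^{1-s}\{p_{j|l}(u|v+s)-p_{j|l}(u|v)\}^2\,dv\,du\le Cs^{2\beta}.\tag{2.1}$$

Lipschitz densities give $\beta=1$. Conditional densities of uniformly bounded variation in $v$, which may have jumps, give $\beta=1/2$.

Put $\beta_*=1/2$ for regression splines and $\beta_*=4/9$ for penalized splines. Let $\gamma=\min(\beta,\beta_*)$, and define

$$R_n=\sum_{j=1}^dO_j+n^{-2\beta_*},\qquad \rho_n=R_n^{1-\gamma/\beta_*}n^{-2\gamma}+R_nn^{-\beta}.$$

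The first term of $\rho_n$ is a weighted geometric mean of $R_n$ and $n^{-2\beta_*}$. The second comes from the finite number of knots. It is at most of the order of the first when $R_n=O_p(n^{-1/2})$.

The assumptions are listed in Section 4.1. Apart from (2.1), they ask for bounded components, sub-Gaussian errors, bounds on the design densities and absence of concurvity. The model may vary with $n$, but $d$ is fixed.

THEOREM 2.1. *Suppose that* (A1)–(A4) *hold and that $R_n\to0$ in probability. For $PLS$ and $GCV$ assume also the constant variance condition* (A5). *Then there are a constant $C$ and a sequence $\kappa_n\to0$ such that, with probability tending to one, every coordinatewise minimizer $\widehat h$ of the criterion satisfies, for $j=1,\dots,d$,*

$$\|\widehat m_j-\widetilde m_j(\cdot\,;\widehat h_j)\|_n+\{O_j(\widehat h_j)^{1/2}-O_j^{1/2}\}\le\kappa_nO_j^{1/2}+(\log n)^C\rho_n^{1/2}.\tag{2.2}$$

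*In particular, $|ASE_j(\widehat h)^{1/2}-O_j^{1/2}|$ obeys the same bound.*

Thus the fitted component is close to the oracle estimate with the same bandwidth, and this bandwidth is nearly the best one for the oracle.

COROLLARY 2.2. *Suppose that* (A1)–(A4) *hold, and also* (A5) *for $PLS$ and $GCV$. Assume one of the following.*

(a) *The model does not depend on $n$, and $\beta=1$.*

(b) *$\beta\ge\beta_*$ and $R_n=O_p(n^{-1/2})$. The latter holds if the components have uniformly bounded variation.*

*Then every coordinatewise minimizer satisfies, for each $j$,*

$$ASE_j(\widehat h)^{1/2}=\{1+o_p(1)\}O_j^{1/2}+O_p\{(\log n)^Cn^{-\beta_*}\}.\tag{2.3}$$

*Hence $ASE_j(\widehat h)/O_j\to1$ in probability if, for some $c>0$, $O_j\ge n^{-2\beta_*+c}$ with probability tending to one. If $\|m_j''\|$ is bounded, then $ASE_j(\widehat h)=O_p(n^{-4/5})$.*

In case (a) the other components may be any bounded measurable functions.

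**3. Sharpness of the remainder.** The next theorem shows that the remainder is not an artifact of the three criteria. It is incurred by every bandwidth vector that predicts well.

THEOREM 3.1. *Let $d=2$, $0<\beta\le1$ and $1/2<\alpha<2\beta_*$. Put*

$$\ell_n=(n^{-\alpha})^{1-\beta/\beta_*}n^{-2\beta},$$

*and suppose that $n\ell_n\to\infty$. There is a constant $C_0$ such that, for each $D\ge6C_0$, some sequence of additive models with Gaussian errors satisfies* (A1)–(A5) *and has the following properties.*

(i) *$O_1=O_p(n^{-1})$, and $ASE_1(h)=O_p(n^{-1})$ for $h=(1,0)$.*

(ii) *With probability tending to one, $R_n\le C_0n^{-\alpha}$, and all coordinatewise minimizers of the three criteria have $ASE(\widehat h)\le Dn^{-\alpha}$.*

(iii) *For some $c>0$, with probability tending to one, every $h$ with $ASE(h)\le Dn^{-\alpha}$ has $ASE_1(h)\ge c\,\ell_n$.*

For $\beta<\beta_*$ the condition $n\ell_n\to\infty$ always holds, and in these models $\rho_n=O_p(\ell_n)$. So Theorem 2.1 is sharp up to logarithmic factors. Moreover, $\ell_n$ then exceeds $n^{-2\beta_*}$ by a power of $n$. The condition $\beta\ge\beta_*$ in Corollary 2.2(b) is therefore necessary for (2.3) to hold along all sequences of models.

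For penalized splines, letting $\alpha\uparrow8/9$ shows that the exponent in (2.3) cannot be improved for any $\beta\le1$. This is the effect of saturation that Rice [16] observed in partial spline models.

By (i), the fit can estimate the first component well. It can do so only at bandwidths that predict worse than those the criteria select.

**4. Assumptions, auxiliary results and proofs.**

4.1. *Assumptions.* The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

(A1) The marginal densities of $X$ are at least $c$ on $[0,1]$. The marginal and bivariate densities are at most $C$.

(A2) $\operatorname{var}\{\sum_jf_j(X_j)\}\ge c\sum_j\operatorname{var}f_j(X_j)$ for all square integrable $f_j$.

(A3) Condition (2.1) holds.

(A4) In (1.1), $|m_j|\le C$, $E[\exp(c\varepsilon^2)|X_j]\le2$ and $E[\varepsilon^2|X_j]\ge c$ for each $j$.

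(A5) $E[\varepsilon^2|X_j]=\sigma^2$ is nonrandom for each $j$.

Conditions (A1) and (A2) hold if the density of $X$ is bounded away from zero and infinity on $[0,1]^d$.

4.2. *Auxiliary results.* We write $L$ for a factor $(\log n)^C$, and $x\lesssim y$ for $x\le Ly$. The Euclidean norm is $|\cdot|$, and $|z|_k$ is the norm of the first $\min(k,q)$ coordinates of $z\in\mathbf R^q$. Functions of $X_j$ are identified with their vectors of sample values.

Choose an $n\times q$ matrix $\Phi_j$ whose orthonormal columns $\phi_{jk}$ span the centered functions of $X_j$ in $V$.

- For regression splines we use Gram–Schmidt orthogonalization of the list in Section 2, and set $s_{jk}(h_j)=\mathbf 1(kh_j\le1)$.
- For penalized splines we use the Demmler–Reinsch basis [4], in which $f=\Phi_jz$ has $\|f''\|^2=n^{-1}\sum_k\nu_{jk}z_k^2$ with $0=\nu_{j1}\le\nu_{j2}\le\cdots$. We set $s_{jk}(h_j)=(1+h_j^4\nu_{jk})^{-1}$.

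The univariate smoother is $\Phi_jS_j\Phi_j^\top$ with $S_j=\operatorname{diag}(s_{jk})$. Let $\Pi_{jk}$ be the projection onto the span of the constant and $\phi_{j1},\dots,\phi_{jk}$. Put

$$\Phi=(\Phi_1,\dots,\Phi_d),\qquad \Sigma=\Phi^\top\Phi=I+\Gamma,\qquad t_j=\min(1/h_j,q).$$

The diagonal blocks of $\Gamma$ vanish. Write $m_j=\Phi_j\theta_j+m_j^\perp$ with $\Pi_{jq}m_j^\perp=0$, and define

$$\eta^2=n^{-1}\sum_l|m_l^\perp|^2,\qquad\xi=\Phi^\top\varepsilon,\qquad\chi=\Phi^\top\sum_lm_l^\perp,\qquad\zeta=\xi+\chi .$$

Note that $\eta^2\le\min(C,R_n)$.

We use the following standard inequalities [5]. For $f\in W_a$ and any $g$,

$$\|f\|_\infty^2\le C2^a\|f\|^2,\qquad\|f''\|\le C4^a\|f\|,\qquad\operatorname{dist}(g,W_a)\le C4^{-a}\|g''\|,\tag{4.1}$$

$$\operatorname{dist}(g,W_a)^2\le C2^a\int_0^{2^{-a}}\!\!\int_0^{1-s}\{g(v+s)-g(v)\}^2\,dv\,ds.\tag{4.2}$$

We also use the matrix Bernstein inequality [19] in this form. Let $Z^i$ be i.i.d. centered matrices with $O(q)$ rows and columns, such that $Z^i$, $EZ^iZ^{i\top}$ and $EZ^{i\top}Z^i$ have operator norm at most $Cq$. Then their average has norm $\lesssim(q/n)^{1/2}$ with probability tending to one.

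The three lemmas below hold with probability tending to one, uniformly in all indices and bandwidths.

LEMMA 4.1. *We have $cI\le\Sigma\le CI$, and $\|f\|_n\asymp\|f\|$ on $V$. For $f\in V$,*

$$\|(\Pi_{jk}f)''\|\le Ck^2\|\Pi_{jk}f\|,\qquad\|f-\Pi_{jk}f\|_n\le Ck^{-2}\|f''\|.\tag{4.3}$$

*The diagonal entries of $\Pi_{jk}$ are at most $Ck/n$, and the entries of $m_j^\perp$ are bounded. Dropping the index $j$, we also have:*

(S1) *$1=s_1\ge\dots\ge s_q$, and each $s_k$ is nonincreasing in $h$.*

(S2) *$ct\le\sum_ks_k^2\le\sum_ks_k\le Ct$.*

(S3) *For $h'=c\min(h,1/k)$ and $i\le k$, $1-s_i(h')\le\{1-s_i(h)\}/2$.*

(S4) *For penalized splines $1-s_k\le C(k/t)^4$. For regression splines $s_k=1$ if $k\le t$.*

LEMMA 4.2. *The Frobenius norm satisfies $\|\Gamma\|_F\lesssim1$. If the first $k$ coordinates of each block of $z$ vanish, then $|\Gamma z|\lesssim k^{-\gamma}|z|$. Furthermore,*

$$|\chi_j|_k^2\le C\eta^2k+L(1+n^{1-\beta}\eta^2).\tag{4.4}$$

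Let $\sigma_{jk}^2\in[c,C]$ be the variance of $\xi_{jk}$ given $X_j^1,\dots,X_j^n$. With $b_j=(I-S_j)\theta_j$, define

$$\mathcal R_j(h_j)=|m_j^\perp|^2+|b_j|^2+\sum_ks_{jk}^2\sigma_{jk}^2,$$

$$U_j(h_j)=|(I-S_j)(\theta_j+\xi_j)|^2+2\sum_ks_{jk}\sigma_{jk}^2+|m_j^\perp|^2-|\xi_j|^2 .$$

By (S2), $t_j\le C\mathcal R_j(h_j)$.

LEMMA 4.3. *We have $\max_i|\varepsilon^i|\le L$ and $|\xi_j|_k^2\le Ck+L$. Moreover,*

$$|U_j(h_j)-\mathcal R_j(h_j)|+|nO_j(h_j)-\mathcal R_j(h_j)|\lesssim\mathcal R_j(h_j)^{1/2},\tag{4.5}$$

$$\Big|\sum_ks_{jk}\Big\{\sum_i(\varepsilon^i)^2\phi_{jk,i}^2-\sigma_{jk}^2\Big\}\Big|\lesssim1 .\tag{4.6}$$

We often use summation by parts. By (S1), $S_j$ is a convex combination of the projections onto the first $k$ coordinates, and the mean of $k$ under the mixing weights is $\operatorname{tr}S_j$. Hence a bound $|z|_k^2\le a_1k+a_2$ for all $k$ implies $z^\top S_jz\le Ca_1t_j+a_2$. In the same way,

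$$\max_i(\Phi_jS_j\Phi_j^\top)_{ii}\le Ct_j/n.\tag{4.7}$$

4.3. *Proofs.*

PROOF OF LEMMA 4.1. By (A1), (A2) and (4.1), an additive function $f$ with components in $V$ satisfies $\|f\|_\infty^2\le CqEf(X)^2$. The matrix Bernstein inequality, applied to the Gram matrix of this space, shows that $\|f\|_n^2/Ef(X)^2\to1$ uniformly. This gives the norm equivalence and, with (A2), the bounds on $\Sigma$.

The min–max principle and (4.1) yield $\nu_{jk}\asymp k^4$ for $k\ge2$. For the first few $k$ one uses that the distance of $f$ from the linear functions is at most $C\|f''\|$. This proves (4.3) and (S1)–(S4) for penalized splines. For regression splines, (S1)–(S4) are immediate. There (4.3) follows from (4.1), since for $k\ge3$ the range of $\Pi_{jk}$ lies between two spaces $W_a$ with $2^a\asymp k$.

By (4.3), a function in the range of $\Pi_{jk}$ satisfies $\|f'\|\le Ck\|f\|$, and so $\|f\|_\infty^2\le Ck\|f\|_n^2$. This bounds the diagonal of $\Pi_{jk}$.

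The empirical Gram matrix of the $L_2$-normalized B-splines is banded, with eigenvalues in $[c,C]$. Its inverse therefore decays exponentially away from the diagonal [3]. As in [11], this gives $\|\Pi_{jq}m_j\|_\infty\le C\|m_j\|_\infty$, which bounds $m_j^\perp$. □

PROOF OF LEMMA 4.2. Fix $j\ne l$. Let $B$ be the vector of an $L_2$-orthonormal basis of $V$. By the norm equivalence,

$$\|\Phi_j^\top\Phi_l\|_F^2\le C\Big\|n^{-1}\sum_iB(X_j^i)B(X_l^i)^\top\Big\|_F^2 .$$

The right-hand side has expectation at most $C(1+q^2/n)\le C$, by (A1) and Bessel's inequality. This proves the first claim.

Put $Tg(v)=\int g(u)p_{j|l}(u|v)\,du$, and let $T_ag$ be the $L_2$ projection of $Tg$ onto $W_a$. By (2.1) and (4.2), the kernel of $T-T_a$ has $L_2$ norm at most $C2^{-a\beta}$. The Cauchy–Schwarz and Markov inequalities then give

$$\|(T-T_A)g\|_n\lesssim n^{-\beta/2}\|g\|\quad\text{for all }g.\tag{4.8}$$

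Let $g\in V$ be a function of $X_j$ with $\|g\|\le1$. With $T_{-1}=0$, decompose

$$g=(g-Tg)+(T-T_A)g+\sum_{a=0}^A(T_a-T_{a-1})g,$$

and apply $\Pi_{lq}-\Pi_{lk}$. The first term then has empirical norm $\lesssim(q/n)^{1/2}$, by the matrix Bernstein inequality for $B(X_l^i)\{B(X_j^i)-TB(X_l^i)\}^\top$. The second is bounded by (4.8). By (4.1) and (4.3), the third contributes at most

$$C\sum_a2^{-a\beta}\min(1,4^ak^{-2})\le Ck^{-\beta}.$$

Since $k\le q\asymp n^{1/2}$, all three are $\lesssim k^{-\gamma}$. The second claim follows by transposition.

For (4.4), condition on $X_l^1,\dots,X_l^n$, and put $\mu=\|m_l^\perp\|_n^2$. Let

$$Z_a=n^{1/2}\sup\{\langle f-Tf,m_l^\perp\rangle_n:\ f\in W_a,\ \|f\|\le1\}.$$

This is the norm of $n^{-1/2}\sum_im^\perp_{l,i}\Xi^i$. Here the $\Xi^i$ are independent centered vectors of dimension $2^a+3$, with covariance at most $CI$ and $|\Xi^i|^2\le C2^a$. Hence

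$$EZ_a^2\le C2^a\mu,\qquad\operatorname{var}Z_a^2\le C(2^a\mu^2+4^a\mu/n)\le C2^a\mu.$$

By Chebyshev's inequality, $Z_a^2\le C2^a\mu+\log^2n$ for all $a\le A$, outside an event of probability $O(1/\log n)$.

Now let $f$ be in the range of $\Pi_{jk}$, with $\|f\|_n\le1$. By (4.1) and (4.3), $f=\sum_af_a$ with $f_a\in W_a$ and $\|f_a\|\le C\min(1,k^24^{-a})$. Thus

$$n^{1/2}|\langle f-Tf,m_l^\perp\rangle_n|\le C(k\mu)^{1/2}+L .$$

Since $m_l^\perp$ is orthogonal to $T_Af$, (4.8) gives $n^{1/2}|\langle Tf,m_l^\perp\rangle_n|\lesssim(n^{1-\beta}\mu)^{1/2}$. Summing over $l$ proves (4.4). □

PROOF OF LEMMA 4.3. Given $X_j^1,\dots,X_j^n$, the errors are independent, centered and uniformly sub-Gaussian. This bounds their maximum. By the Hanson–Wright inequality [17], for a fixed matrix $Q$ the form $\varepsilon^\top Q\varepsilon$ is within $L\|Q\|_F$ of its mean, except with probability $n^{-2}$.

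Apply this to $\sum_{i\le k}\phi_{ji}\phi_{ji}^\top$, whose Frobenius norm is $k^{1/2}$, and to its diagonal, whose Frobenius norm is at most $Ckn^{-1/2}\le C$. We obtain the bound on $|\xi_j|_k$. Summation by parts gives (4.6). Together with Jensen's inequality it also gives

$$\Big|\sum_ks_{jk}^e(\xi_{jk}^2-\sigma_{jk}^2)\Big|\lesssim t_j^{1/2},\qquad e=1,2 .$$

The remaining terms in (4.5) are multiples of $b_j^\top S_j\xi_j$ and $b_j^\top(I-S_j)\xi_j$. They are $\lesssim|b_j|+1$, by a union bound over a polynomially fine grid of bandwidths. This suffices because regression splines have only $q$ different smoothers, while for penalized splines $s_{jk}$ is Lipschitz in $h_j$ with constant $Cq^4$. □

PROOF OF THEOREM 2.1. We work on the event where the lemmas hold, $\eta=o(1)$, $n^{-1}\sum_i\varepsilon^i=o(1)$ and $n^{-1}|\varepsilon|^2=E\varepsilon^2+o(1)$. On this event the argument is deterministic.

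Let $S=\operatorname{diag}(S_1,\dots,S_d)$. The fitted coefficients solve the backfitting equations [2]

$$\widehat\theta=Sx,\qquad x=\Phi^\top Y-\Gamma\widehat\theta .$$

Put $M=S^{1/2}(I+S^{1/2}\Gamma S^{1/2})^{-1}S^{1/2}$. The matrix being inverted equals $I-S+S^{1/2}\Sigma S^{1/2}\ge cI$. Therefore

$$0\le M\le CI,\qquad(I+S\Gamma)M=S,\qquad(I+S\Gamma)^{-1}=I-M\Gamma .\tag{4.9}$$

The hat matrix is $H=n^{-1}\mathbf 1\mathbf 1^\top+\Phi M\Phi^\top$. For all $h$ we have $H_{ii}\le Cn^{-1/2}$ and $|\widehat\varepsilon|^2\le|Y-\overline Y\mathbf 1|^2\le Cn$. With $e=\widehat\theta-\theta$ and $r=\Phi^\top\widehat\varepsilon$,

$$x=\theta+\zeta-\Gamma e,\qquad r=(I-S)x=\zeta-\Sigma e,\qquad(I+S\Gamma)e=S\zeta-b.\tag{4.10}$$

The vector $\Gamma e$ is the error passed between components, and our first aim is to bound it.

From now on, unprimed quantities refer to $\widehat h$. Put $n_0=n^{1-2\beta_*}$ and

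$$N=\sum_j\mathcal R_j(\widehat h_j)+n_0,\qquad\rho_0=N^{1-\gamma/\beta_*}n_0^{\gamma/\beta_*},\qquad\rho=\rho_0+n^{1-\beta}\eta^2+n^{-1/2}|e|^2 .$$

Since $n_0\le N\le Cn$, we have $\rho_0\ge n_0\ge1$ and $N^{1-2\gamma}\le C\rho_0$. The lemmas and (4.10) give

$$|\zeta_l|_k^2\lesssim k+\rho,\qquad|S\zeta|^2+|e|^2+|Sr|^2+\rho\lesssim N,\qquad|x|^2\lesssim n .$$

Define the seminorm

$$w(z)=\sum_{l=1}^d\ \sum_{k=1,2,4,\dots;\ k\le N}k^{-\gamma}|z_l|_k .$$

It is monotone in the absolute values of the coordinates, and $w(z)\le C|z|$. Splitting each block into dyadic ranges and using Lemma 4.2, we get

$$|\Gamma z|\lesssim w(z)+\rho^{1/2}\quad\text{whenever }|z|^2\lesssim N.\tag{4.11}$$

Put $\mu_k(t)=k^{1/2}$ for regression splines, and

$$\mu_k(t)=\min\{(t\vee k)^{1/2},\ n^{1/2}(k/t)^4\}$$

for penalized splines. Then

$$k^{-\gamma}\mu_k(t)\le C\rho_0^{1/2}\quad\text{for }k\le N,\ t\le CN .\tag{4.12}$$

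For regression splines, or for $k\ge t$, this follows from $k^{1/2-\gamma}\le N^{1/2-\gamma}$. Otherwise bound the minimum by the geometric mean with weights $1-\gamma/4$ and $\gamma/4$. This gives $k^{-2\gamma}\mu_k(t)^2\le t^{1-9\gamma/4}n^{\gamma/4}\le C\rho_0$. The first argument also shows that $w(\zeta)\lesssim\rho^{1/2}$.

*Step* 1: *changing one bandwidth.* Let $h'$ differ from $\widehat h$ only in coordinate $j$, and put $\delta=\widehat\theta'-\widehat\theta$. Then $x'=x-\Gamma\delta$, $r'=r-\Sigma\delta$ and

$$\delta=(S'-S)x-S'\Gamma\delta=(S'-S)x'-S\Gamma\delta .\tag{4.13}$$

Drop the index $j$ from $s_{jk}$, $\phi_{jk}$ and $t_j$. Let $\tau\le1$ satisfy $|s_k'-s_k|\le\tau\max(s_k,s_k')$ for all $k$. We claim that

$$|\widehat\varepsilon|^2-|\widehat\varepsilon'|^2\le2\sum_k(s_k'-s_k)\phi_k^\top G\phi_k+\tau L\{(t+t')^{1/2}\rho^{1/2}+\rho\}+C|\delta| .\tag{4.14}$$

Here $G$ is diagonal. Its entries are $\{1+O(n^{-1/2})\}(\widehat\varepsilon^i)^2$ for $CV$, and all equal $\{1+O(n^{-1/2})\}RSS$ for $PLS$ and $GCV$.

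For $PLS$, rearranging $PLS(\widehat h)\le PLS(h')$ gives (4.14) with only its first term. For the other criteria, minimality and the mean value theorem give

$$|\widehat\varepsilon|^2-|\widehat\varepsilon'|^2\le2\operatorname{tr}\{G(H'-H)\}+C|\delta| .$$

The last term arises only for $CV$. It bounds $\sum_i\{(1-H'_{ii})^{-2}-1\}\{(\widehat\varepsilon'^i)^2-(\widehat\varepsilon^i)^2\}$, which is at most $Cn^{-1/2}|\Phi\delta|\,|\widehat\varepsilon+\widehat\varepsilon'|$.

By (4.9), $M'-M=(I-M'\Gamma)(S'-S)(I-\Gamma M)$. With $\Gamma_k$ denoting column $(j,k)$ of $\Gamma$, this means that

$$H'-H=\sum_k(s_k'-s_k)(\phi_k-\Phi M'\Gamma_k)(\phi_k-\Phi M\Gamma_k)^\top .$$

Since $\operatorname{tr}G\le Cn$, (4.7) gives $\sum_k|s_k'-s_k|\phi_k^\top G\phi_k\le C\tau(t+t')$. Next, $(\widehat\varepsilon^i)^2\le L+2(\Phi e)_i^2$, and the rows of $\Phi$ have squared norm at most $Cn^{-1/2}$. Hence the operator norm of $\Phi^\top G\Phi$ is $\lesssim1+n^{-1/2}|e|^2\le\rho$. The Cauchy–Schwarz inequality and $\|\Gamma\|_F\lesssim1$ now prove (4.14). In particular,

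$$|\widehat\varepsilon|^2-|\widehat\varepsilon'|^2\le\tau L(t+t'+\rho)+C|\delta| .\tag{4.15}$$

*Step* 2: *low frequencies of the residuals.* Fix $l$ and $k$, and replace $\widehat h_l$ by $c\min(\widehat h_l,1/k)$ as in (S3). Then $S'\ge S$ and $t_l'\le C(t_l\vee k)$. We have $|\widehat\varepsilon|^2-|\widehat\varepsilon'|^2=\delta^\top\Sigma\delta+2\delta^\top r'$. By (4.13),

$$\delta^\top r'=x'^\top(S'-S)(I-S')x'+\delta^\top\Gamma S(I-S')\Gamma\delta-\delta^\top\Gamma S(I-S')x .$$

The first two terms are nonnegative, because the smoothers are ordered. The vector $S(I-S')x$ is dominated coordinatewise by $Sr$. Put $\Omega=w(Sr)$. Then (4.11) and (4.15) with $\tau=1$ imply

$$|\delta|\lesssim(t_l\vee k)^{1/2}+\rho^{1/2}+\Omega .$$

By (S3) and (4.13), $|r_l'|_k\le|(S'-S)x'|\le C|\delta|$. Since $r=r'+\Sigma\delta$,

$$|r_l|_k\lesssim(t_l\vee k)^{1/2}+\rho^{1/2}+\Omega .\tag{4.16}$$

*Step* 3: *proof that $\Omega\lesssim\rho^{1/2}$.* For regression splines $Sr=0$, so consider penalized splines. Let $J=\{l:t_l<n_0\}$. Write $r_J$, $r_{J^c}$ and $r_{[l]}$ for the vectors obtained from $r$ by setting all other blocks to zero.

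For $l\notin J$, (S4) gives $|r_l|_k\lesssim n^{1/2}(k/t_l)^4\le n_0^{1/2}k^4$. Together with (4.16), this yields

$$|r_l|_k\lesssim\mu_k(t_l)+\rho^{1/2}+\min(\Omega,\rho^{1/2}k^4).$$

We use (4.12) and again bound the minimum by a geometric mean. The result is

$$w(r_{J^c})\lesssim\Omega_1:=\rho^{1/2}+\Omega^{1-\gamma/4}\rho^{\gamma/8}.$$

By (4.11), also $|\Gamma Sr_{J^c}|\lesssim\Omega_1$.

For $l\in J$, replace $\widehat h_l^4$ by $(1-\tau)\widehat h_l^4$. Then $s_k'-s_k=\tau s_k'(1-s_k)$, so that $\delta=\tau M'r_{[l]}$. The left-hand side of (4.15) equals $2\delta^\top r-\delta^\top\Sigma\delta$. Dividing by $\tau$ and letting $\tau\to0$, we obtain

$$r^\top Mr_{[l]}\le L\rho+C|Mr_{[l]}|\le L\rho+C|Sr_J| .$$

Put $g=Mr_J$. By (4.9),

$$|Sr_J|\le C|g|,\qquad r_J^\top g\ge c|g|^2,\qquad r_{J^c}^\top g=-(\Gamma Sr_{J^c})^\top g .$$

Summing over $l\in J$ gives $|g|^2\lesssim\rho+\Omega_1|g|$, and so $|Sr_J|\lesssim\Omega_1$. Therefore

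$$\Omega\le w(r_{J^c})+C|Sr_J|\lesssim\Omega_1 .$$

Since $\Omega$ enters $\Omega_1$ with an exponent below one, $\Omega\lesssim\rho^{1/2}$.

*Step* 4: *the error passed between components.* Now (4.16) and (S4) give $|r_l|_k\lesssim\mu_k(t_l)+\rho^{1/2}$, so $w(r)\lesssim\rho^{1/2}$. The matrices $\Gamma$ and $\Sigma$ commute, and hence $\Gamma e=\Sigma^{-1}\Gamma(\zeta-r)$. Applying (4.11) to $\zeta-r=\Sigma e$, we conclude that

$$w(r)+|\Gamma e|\lesssim\rho^{1/2}.\tag{4.17}$$

Taking $k=q$ in (4.16) gives $|e|^2\le C|\zeta-r|^2\lesssim n^{1/2}+\rho$. Thus the last term in the definition of $\rho$ can be absorbed:

$$\rho\lesssim\rho_0+n^{1-\beta}\eta^2 .\tag{4.18}$$

The right-hand side is $O(n^{1-\gamma})$. Hence $|e|^2=o(n)$ and $|\widehat\varepsilon-\varepsilon|^2=o(n)$. For $CV$ this means that $\sum_i|G_{ii}-(\varepsilon^i)^2|=o(n)$. For the other criteria it means that $G=\{\sigma^2+o(1)\}I$. By (4.6) and (4.7) in the first case, and by (A5) in the second,

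$$\sum_k(s_k'-s_k)\phi_k^\top G\phi_k=\sum_k(s_k'-s_k)\sigma_{jk}^2+o(t+t')+O(L).\tag{4.19}$$

*Step* 5: *comparison with the oracle.* Fix $j$, and replace $\widehat h_j$ by a minimizer $h_j'$ of $\mathcal R_j$. Write $\mathcal R=\mathcal R_j(\widehat h_j)$ and $\mathcal R'=\mathcal R_j(h_j')\le\mathcal R$. Then $t+t'\le C\mathcal R$. Call a term *negligible* if it is bounded by $o(\mathcal R)+L\{(\rho\mathcal R)^{1/2}+\rho\}$.

Comparing $h_j'$ with $c\min(h_j',1/k)$ and using (S1)–(S3), we find $\frac34|b_j'|_k^2\le C(t'\vee k)$. With (S4) this gives $|b_j'|_k\le C\mu_k(t')$, and so $w(b_j')\lesssim\rho^{1/2}$.

Write $x_j=\theta_j+\xi_j+\omega$, where $\omega=\chi_j-(\Gamma e)_j$. Put $|z|_*^2=\sum_k(s_k+s_k')z_k^2$. Lemmas 4.2 and 4.3 and (4.17) give

$$|\xi_j|_*^2\le C\mathcal R+L,\qquad|\omega|_*^2\le C\eta^2\mathcal R+L\rho .\tag{4.20}$$

The vector $\delta_0=(S'-S)x$ is supported on block $j$, where it equals $r_j-(I-S_j')x_j$. Consequently,

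$$|\delta_0|\le|b_j|+|b_j'|+|\xi_j+\omega|_*\le C\mathcal R^{1/2}+L\rho^{1/2},$$

$$w(\delta_0)\le w(r)+w(b_j')+w(\zeta)+C|\Gamma e|\lesssim\rho^{1/2}.$$

Also $|S'r|^2\lesssim N$ by (4.10). So (4.11) yields $|\Gamma\delta_0|+|\Gamma S'r|\lesssim\rho^{1/2}$.

By (4.9) and (4.13), $\delta=\delta_0-M'\Gamma\delta_0$. Hence $|\delta|\le C|\delta_0|$ and $|\Phi\delta|=|\delta_0|+O(|\Gamma\delta_0|)$. Moreover, $\delta^\top r=\delta_0^\top r-\delta^\top\Gamma S'r$. Thus $|\widehat\varepsilon'|^2-|\widehat\varepsilon|^2=|\Phi\delta|^2-2\delta^\top r$ equals, up to a negligible term,

$$|\delta_0|^2-2\delta_0^\top r=x_j^\top Qx_j,\qquad Q=(I-S_j')^2-(I-S_j)^2 .$$

We have $Q\theta_j=(S_j-S_j')(b_j+b_j')$ and $|Q_{kk}|\le2(s_k+s_k')$. Replacing $x_j$ by $\theta_j+\xi_j$ therefore changes the quadratic form by at most

$$C|\omega|_*(|b_j|+|b_j'|+|\xi_j|_*+|\omega|_*),$$

which is negligible by (4.20).

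Insert this and (4.19) into (4.14) with $\tau=1$. It follows that $U_j(\widehat h_j)-U_j(h_j')$ is at most a negligible term. By (4.5) the same is true of $\mathcal R-\mathcal R'$. Solving the quadratic inequality gives

$$\mathcal R_j(\widehat h_j)^{1/2}\le\{1+o(1)\}(\min\mathcal R_j)^{1/2}+L\rho^{1/2}.\tag{4.21}$$

It remains to bound $\rho$. Square (4.21), sum over $j$, and use (4.5), (4.18) and $\eta^2\le R_n$. We get

$$N\lesssim nR_n+N^{1-\gamma/\beta_*}n_0^{\gamma/\beta_*}.$$

Since $n_0\le nR_n$, Young's inequality gives $N\lesssim nR_n$. Then (4.18) gives $\rho\lesssim n\rho_n$.

Finally, $n^{1/2}\|\widehat m_j-\widetilde m_j(\cdot\,;\widehat h_j)\|_n=|S_j\omega|\le|\omega|_*$. Claim (2.2) now follows from (4.5), (4.20) and (4.21). □

PROOF OF COROLLARY 2.2. Taking $h_j=0$ shows that $O_j=O_p\{\operatorname{dist}(m_j,V)^2+q/n\}$. This tends to zero for a fixed bounded $m_j$. By (4.2), it is $O_p(n^{-1/2})$ for functions of bounded variation. In both (a) and (b) we get $\rho_n=O_p(n^{-2\beta_*})$, and (2.3) follows. If $\|m_j''\|\le C$, then (4.1) and (S2) give the usual bound $O_j(h_j)=O_p\{h_j^4+(nh_j)^{-1}\}$ at $h_j=n^{-1/5}$. □

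PROOF OF THEOREM 3.1. Put $K=n^{1-\alpha}$, so that $K=o(q)$. We choose a frequency $k$ and an amplitude $\lambda$ as follows.

- For regression splines, $k=\lceil C_1K\rceil$ and $\lambda^2=K/n$, with $C_1$ to be chosen.
- For penalized splines, $k=\lceil K^{9/8}n^{-1/8}\rceil$ and $\lambda=1$.

In both cases $k\to\infty$, $k=o(q)$ and $Kk^{-2\beta}\asymp n\ell_n$.

Let $\psi_0(u)=\sin^4(\pi ku)$. Let $\psi\in V$ be its complete cubic spline interpolant, minus the integral of this interpolant. The interpolation error and its derivative are uniformly $O(k^4q^{-4})$ and $O(k^4q^{-3})$, respectively [9]. So $|\psi|\le C$ and $|\psi'|\le Ck$. Integration by parts gives

$$\int\psi''f''=\int\psi_0''f''=\int\psi_0^{(4)}f\qquad(f\in V).\tag{4.22}$$

With $\varphi(u)=\sqrt3(2u-1)$, let $X$ have density $1+k^{-\beta}\varphi(x_1)\psi(x_2)$. Take $m_1=0$, $m_2=\lambda\psi$ and standard normal errors independent of $X$. For large $n$ the density lies in $[1/2,3/2]$, and its marginals are uniform. Condition (2.1) holds because $k^{-\beta}\min(1,ks)\le s^\beta$. So (A1)–(A5) hold with constants independent of $C_1$. Also $m_j^\perp=0$ and $\zeta=\xi$.

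For $h=(1,0)$ we have $b=0$, $e=M\xi$ and $e_1=S_1(\xi-\Gamma M\xi)_1$. By (S2), $|e_1|^2$ and $|S_1\xi_1|^2$ have bounded expectation given the design. This proves (i).

For regression splines, the choice $h_2=1$ gives $\mathcal R_2\le CK$. For penalized splines, the function $f=\Phi_2b_2$ satisfies, by the normal equations and (4.22),

$$\|f\|_n^2\le h_2^4\int\psi''f''\le C(kh_2)^4\|f\|_n .$$

So $h_2=1/K$ gives $\mathcal R_2\le Cn(k/K)^8+CK\le CK$. By (4.5), $R_n\le C_0n^{-\alpha}$ with $C_0$ independent of $C_1$. Since $\alpha<2\beta_*$, we have $L\rho_n=o(n^{-\alpha})$. Theorem 2.1 now gives $ASE(\widehat h)\le2\sum_jASE_j(\widehat h)\le6C_0n^{-\alpha}$. This proves (ii).

For (iii), let $h$ satisfy $ASE(h)\le Dn^{-\alpha}$. By (4.5) and (4.10),

$$DK\ge e^\top\Sigma e\ge c|S\xi-b|^2\ge ct_2-L .$$

Thus $t_2\le CDK=o(q)$, and so $1/h_2=t_2\le CDK$.

Let $f=\Pi_{2k'}\psi$ with $k'=\lfloor c_1k\rfloor$. By (4.3), $\|f'\|\le Cc_1k$, so $|\int f(u)\cos(2\pi ku)\,du|\le Cc_1$. On the other hand, $\int\psi(u)\cos(2\pi ku)\,du\to-1/4$. For small $c_1$ it follows that $\|\psi-f\|_n\ge c$. Hence

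$$\theta_2^\top b_2\ge cn\lambda^2(1-s_{2,k'+1}).$$

For regression splines, choose $C_1$ so large that $k'\ge CDK$. Then $s_{2,k'+1}=0$. For penalized splines, $1-s_{2,k'+1}\ge c(k/K)^4$, with $c$ depending on $D$. In both cases,

$$(n\lambda^2)^{-1/2}\theta_2^\top b_2\ge cK^{1/2}.\tag{4.23}$$

Put $g=\Phi_2^\top\phi_{11}$, so that $|g|\le1$. Since $s_{11}=1$, (4.10) gives

$$e_{11}=\xi_{11}-g^\top e_2,\qquad e_2=S_2(\xi_2-\Phi_2^\top\Phi_1e_1)-b_2 .$$

Gaussian tail bounds and summation by parts show that $|\xi_{11}|+|g^\top S_2\xi_2|\le L$, uniformly in $h_2$. Therefore $|g^\top b_2|\le2|e_1|+L$.

Up to sign, $\phi_{11}$ is the centered vector of the values $\varphi(X_1^i)$, divided by $\{1+o(1)\}n^{1/2}$. We have $E[\varphi(X_1)|X_2]=k^{-\beta}\psi(X_2)$, and $|\theta_2|^2\le Cn$. Condition on $X_2^1,\dots,X_2^n$, and use Hoeffding's inequality and summation by parts. Uniformly in $h_2$, this gives

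$$|g^\top b_2|\ge ck^{-\beta}(n\lambda^2)^{-1/2}\theta_2^\top b_2-L .$$

With (4.23) we obtain $|e_1|\ge c(n\ell_n)^{1/2}-L$. Since $n\ell_n$ is a positive power of $n$ and $ASE_1(h)=|e_1|^2/n$, claim (iii) follows. □

## REFERENCES

[1] Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *Advances in Neural Information Processing Systems* **22**.

[2] Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17** 453–555.

[3] Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

[4] Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.* **24** 375–382.

[5] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

[6] Gendre, X. (2012). Model selection and estimation of a component in additive regression. arXiv:1209.6534.

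[7] Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49** 1514–1536.

[8] Gu, C. and Wahba, G. (1991). Minimizing GCV/GML scores with multiple smoothing parameters via the Newton method. *SIAM J. Sci. Statist. Comput.* **12** 383–398.

[9] Hall, C. A. and Meyer, W. W. (1976). Optimal error bounds for cubic spline interpolation. *J. Approx. Theory* **16** 105–122.

[10] Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

[11] Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

[12] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

[13] Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

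[14] Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[15] Mammen, E. and Park, B. U. (2005). Bandwidth selection for smooth backfitting in additive models. *Ann. Statist.* **33** 1260–1294.

[16] Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4** 203–208.

[17] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

[18] Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* **63** 117–126.

[19] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[20] van de Geer, S. and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.

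[21] Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

[22] Wood, S. N. (2000). Modelling and smoothing parameter estimation with multiple quadratic penalties. *J. R. Stat. Soc. Ser. B* **62** 413–428.
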